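# A Growing Baseline Makes Single-Timescale Natural Actor-Critic Globally Optimal within Analytic, Fisher-Nondegenerate Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for natural actor-critic (NAC) with a general policy class stop at an error floor, which measures how well the score spans the advantage. We remove this floor. We take single-loop single-timescale NAC with a moving-average Fisher matrix, add weight decay, and shift the critic's output by a baseline of order $t^{1/4}/\sqrt{\log t}$. The noise from sampling actions then performs simulated annealing.

Consider any finite MDP and any real-analytic policy class with bounded score and nonsingular Fisher matrix. Suppose the critic is realizable, the damping is small, and the critic and Fisher step sizes are large fixed multiples of the actor's. We prove that the expected regularized value, averaged over recent iterates, converges to its global maximum over the class. No compatible approximation, gradient dominance or coverage of an optimal policy is assumed. If the baseline is switched off midway, $O(\epsilon^{-4})$ samples suffice at fixed confidence, and $O(\epsilon^{-2})$ suffice when the maximizers are nondegenerate. The constants depend on the instance and are not explicit.

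The effect is specific to the natural gradient. For any other smooth positive spectral preconditioner, including that of plain actor-critic, large baselines of this form drive some instance to a nearly worst policy.

## 1 Introduction

Natural actor-critic preconditions the policy gradient by the inverse Fisher matrix (Kakade, 2001). Its global convergence is usually explained by compatible function approximation: if the advantage is nearly a linear function of the score, the natural gradient imitates policy iteration. The resulting bounds contain the approximation error, multiplied by a distribution mismatch coefficient (Agarwal et al., 2021). This term does not decrease with more samples. Restricted classes can have suboptimal local maxima (Bhandari & Russo, 2024), so an analysis of the mean update alone cannot remove it.

Our starting point is *Finite Sample Analysis for Single-Loop Single-Timescale Natural Actor-Critic Algorithm*, cited below as [SLST]. Its algorithm uses one sample per step to update an actor, a linear critic and a moving average of the Fisher matrix, with proportional step sizes. Its actor multiplies the score by a raw action-value estimate, with no baseline. The paper states a global bound $O(\delta^2+\delta'+T^{-1/4})$, where $\delta$ and $\delta'$ are the approximation errors of the critic and the actor.

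As printed there, $\delta'$ has its absolute value outside the expectation and is therefore zero for every class. The proof uses the root-mean-square version. The literal statement nevertheless raises a real question: **can this recursion find the best policy in its class with no actor approximation error at all?**

It can, through a property of the natural gradient unrelated to policy iteration. Adding a constant $b$ to the action value adds the mean-zero term $b\psi$ to the gradient estimate, where $\psi$ is the score. The covariance of $\psi$ is the Fisher matrix $F$. After preconditioning by a matrix $M$, the drift is $M\nabla V$ and the noise covariance is proportional to $MFM$. Annealing needs the two matrices to agree, and

$$MFM=M\quad\Longleftrightarrow\quad M=F^{-1}.$$

The difficulty is the single timescale. At a fixed step-size ratio, the critic and the Fisher estimate lag by a nonvanishing amount along the rare paths that cross between local maxima. The joint process is not a reversible diffusion, and mean-square tracking bounds do not see these paths. We control the lag at the scale of large deviations and show that the selection of the global maximum survives it.

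### 1.1 Contribution

The positive results assume an analytic class with bounded score and nonsingular Fisher matrix. They also need weight decay, a small critic error, small damping and a large fixed step-size ratio.

- **A Gibbs law.** Near time $T$, the expected fraction of iterates with regularized suboptimality $\ell\le1$ is $T^{-\ell/K}$, up to an arbitrarily small error in the exponent (Theorem 1). Here $K$ sets the size of the baseline, and any $K\ge16$ works on every instance.
- **Global optimality without an actor error floor.** The algorithm attains the global maximum of the regularized value over the class, up to the critic's error (Theorem 2). This also holds with Markovian samples from a restarted chain (Appendix B).
- **Other preconditioners fail.** Let $h$ be smooth and positive, with $xh(x)$ nonconstant on an interval. With preconditioner $h(F)$ and large $K$, there is an instance with Fisher information in that interval on which the attained value is nearly $0$ and the optimum is nearly $1$ (Theorem 3).

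We do not claim polynomial dependence on the problem size. Optimization over restricted policy classes is NP-hard in general (Vlassis et al., 2012). An outer loop of random restarts and policy evaluations could also locate a global maximum. Our result is that the one-sample recursion makes this selection itself.

## 2 Related Work

Xu et al. (2020) obtained an $\epsilon^{-3}$ rate for double-loop NAC. Wang et al. (2024) obtained the same rate in a single loop and removed the critic's approximation error. Mondal & Aggarwal (2024) reached $\epsilon^{-2}$ for natural policy gradient, and Abdi et al. (2026) analyzed a recursive Fisher estimate. All of these bounds retain an actor error. Recent $\epsilon^{-2}$ results for single-loop actor-critic concern unrestricted tabular policies (Hamza & Chen, 2026; Kumar et al., 2026). Our mean-square tracking estimate follows the coupled analyses of Olshevsky & Gharesifard (2023) and [SLST].

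The closest result in reinforcement learning is that of Zhang et al. (2020). They use rewards bounded away from zero and a nonsingular Fisher matrix to show that sampling noise moves policy gradient off saddle points. Chung et al. (2021) and Mei et al. (2021) show that baselines and sampling noise can change the limit of natural policy gradient. These works do not identify which local maximum is selected in a general class.

Annealing with injected noise is classical (Kushner, 1987; Gelfand & Mitter, 1991) and has been applied to REINFORCE-type rules (Phansalkar & Thathachar, 1995). In Bayesian learning, Ahn et al. (2012) and Smith et al. (2018) observed that Fisher-preconditioned minibatch noise resembles Langevin noise. We use the same covariance identity. For on-policy scores it holds exactly at every parameter, which permits a global theorem.

| method | paper | benchmark | actor error floor | samples |
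|---|---|---|---|---|
| double-loop NAC | Xu et al. (2020) | optimal policy | yes | $\tilde O(\epsilon^{-3})$ |
| single-loop NAC | Wang et al. (2024) | optimal policy | yes | $O(\epsilon^{-3})$ |
| double-loop NPG | Mondal & Aggarwal (2024) | optimal policy | yes | $O(\epsilon^{-2})$ |
| single-timescale NAC | [SLST], as stated | optimal policy | yes | $O(\epsilon^{-4})$ |
| single-timescale NAC | **this work** | best in class, with weight decay | no | $O(\epsilon^{-2/p})$, $p\in(\frac12,1]$ |

Table 1: Global guarantees for general policy classes. The last row is at fixed confidence, with a realizable critic and non-explicit constants.

## 3 Preliminaries

Consider a finite MDP with kernel $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial law $\rho$. For $\theta\in\mathbb R^d$, let $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. Let $Q_\theta\in[0,1/(1-\gamma)]$ be the action value, and put

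$$\mu_\theta(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P_\theta(s_k=s,a_k=a),\qquad V(\theta)=\mathbb E_{\mu_\theta}[r]\in[0,1].$$

Then $\nabla V=\mathbb E_{\mu_\theta}[Q_\theta\psi_\theta]$ and $\mathbb E_{\mu_\theta}[\psi_\theta]=0$. The Fisher matrix is $F(\theta)=\mathbb E_{\mu_\theta}[\psi_\theta\psi_\theta^T]$.

The supremum of $V$ need not be attained. We fix a weight decay $\nu\in(0,1]$ and define

$$J(\theta)=V(\theta)-\tfrac\nu2\|\theta\|^2,\qquad J^*=\max_\theta J(\theta),\qquad f=J^*-J.$$

Note that $V\ge J$ and that $J^*\uparrow\sup_\theta V(\theta)$ as $\nu\downarrow0$.

---

**Algorithm 1** Single-loop single-timescale NAC with a growing baseline

Start from any $\theta_1$, any $\omega_1\in\Omega$ and any $0\preceq F_0\preceq B^2I$. For $t=1,2,\dots$:

1. Draw $(s_t,a_t)\sim\mu_{\theta_t}$, $s_t'\sim P(\cdot|s_t,a_t)$ and $a_t'\sim\pi_{\theta_t}(\cdot|s_t')$. Write $\psi_t,\phi_t,\phi_t',r_t$ for the resulting score, critic features and reward.
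2. Fisher: $F_t=(1-\zeta_t)F_{t-1}+\zeta_t\psi_t\psi_t^T$.
3. Actor: $\theta_{t+1}=\theta_t+\beta_t\,h(F_t)\big[(\phi_t^T\omega_t+b_t)\psi_t-\nu\theta_t\big]$.
4. Critic: $\omega_{t+1}=P_\Omega\big[\omega_t+\alpha_t(r_t+\gamma\phi_t'^T\omega_t-\phi_t^T\omega_t)\phi_t\big]$.

---

Here $B\ge1$ bounds the score. Unless stated otherwise, $h(x)=1/(x+\lambda)$ with $0<\lambda\le1$. The step sizes and their ratio are

$$\alpha_t=\frac{c_1}{\sqrt t},\qquad \beta_t=\frac{c_2}{\sqrt t},\qquad \zeta_t=\min\Big\{1,\frac{c_3}{\sqrt t}\Big\},\qquad \kappa=\frac{\min\{c_1,c_3\}}{c_2}.$$

The baseline is determined by a temperature $\tau_t$:

$$b_t=\sqrt{2\tau_t/\beta_t},\qquad \tau_t=\frac{K\chi(\theta_t)}{\log(t+1)}.$$

The cutoff $\chi(\theta)=\min\{1,(3R_0+1-\|\theta\|)_+\}$, with $R_0=4B/((1-\gamma)\nu)$, turns the baseline off far from all critical points.

**Remark 1.** [SLST] states the gradient formula with the stationary law of the MDP. In general it holds for the discounted occupancy $\mu_\theta$, so we sample from that law. It is the stationary law of the chain restarted from $\rho$ with probability $1-\gamma$. We also write the actor as an ascent step. The other changes are $b_t$ and $\nu$.

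## 4 Main Results

### 4.1 Assumptions

**Assumption 1** (Analytic policy). *Each $\pi_\theta(a|s)$ is positive and real-analytic on $\mathbb R^d$, and $\|\psi_\theta(s,a)\|\le B$.*

**Assumption 2** (Nonsingular Fisher matrix). *$F(\theta)\succ0$ for every $\theta$.*

No uniform lower bound is required. For example, log-linear policies without redundant parameters satisfy both assumptions, however poorly their features describe the advantage. Some nondegeneracy is necessary: if $F(0)=0$ and $\theta_1=0$, the actor never moves.

**Assumption 3** (Critic). *The features satisfy $\|\phi\|\le1$ and $\mathbb E_{\mu_\theta}[\phi\phi^T]\succ0$ for every $\theta$. The compact convex set $\Omega$ contains every TD fixed point $\omega_\theta$, and*
$$\sup_\theta\mathbb E_{\mu_\theta}|Q_\theta-\phi^T\omega_\theta|\le\delta .$$

A tabular critic on the reachable state-action pairs satisfies this with $\delta=0$ in every finite MDP.

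### 4.2 Finite-Time Convergence

Let $I_T=\{t:T/2\le t<T\}$ and write $\operatorname{avg}$ for the average over $I_T$. Let $m_T=\operatorname{avg}\operatorname{Law}(\theta_t)$.

**Theorem 1** (Gibbs law). *Suppose Assumptions 1–3 hold, and let $\epsilon>0$. There is $\lambda_0>0$, independent of the critic, with the following property. If $\delta\le\lambda\le\lambda_0$, $\kappa$ is large enough and $K\ge16$, then for all large $T$,*

$$m_T(f\ge\ell)\le T^{-(\ell-\epsilon)/K}\qquad\text{for all }\ell\in[0,1],$$

$$m_T\big(\{\theta:\|\theta-x\|<\epsilon\}\big)\ge T^{-(f(x)+\epsilon)/K}\qquad\text{whenever }f(x)\le1 .$$

The critical set $Z=\{\nabla f=0\}$ is analytic. It is compact because $\|\nabla V\|\le B/(1-\gamma)$. We use two facts from analytic geometry (Bierstone & Milman, 1988, Sections 2 and 6).

- A compact analytic set has finitely many connected components, and any two points of a component are joined within it by a rectifiable arc. Hence $f$ has finitely many critical values. Fix $\Gamma\in(0,1]$ such that none lies in $(0,\Gamma]$.
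- Łojasiewicz's inequality gives $f^\vartheta\le C\|\nabla f\|$ near each zero of $f$, for some $\vartheta\in[\frac12,1)$.

By compactness, there are therefore $p\in(\frac12,1]$ and $C_0$ with

$$f\le C_0\|\nabla f\|^{2p}\quad\text{on }\{f\le\Gamma\}.\tag{1}$$

One can take $p=1$ if the Hessian of $J$ is nonsingular at its global maximizers.

**Theorem 2** (Global optimality). *Suppose Assumptions 1–3 hold. There is $\lambda_0>0$, independent of the critic, such that the following hold if $\delta\le\lambda\le\lambda_0$, $\kappa$ is large enough and $K\ge16$. Put $\varepsilon_{\rm c}=C_0(16B^4\delta^2/\lambda)^p$.*

*(a) From every initialization,*
$$J^*-\operatorname{avg}\mathbb E[J(\theta_t)]\le\varepsilon_{\rm c}+O\big((\log T)^{-p}\big).$$

*(b) Draw $t_*$ uniformly from $I_{T/2}$, independently of the run, and set $b_t=\tau_t=0$ for $t\ge t_*$. There is an event $\mathcal E$ of probability $1-O(T^{-\Gamma/(6K)})$ such that*
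$$\operatorname{avg}\mathbb E\big[(J^*-J(\theta_t))\mathbf 1_{\mathcal E}\big]\le\varepsilon_{\rm c}+O\big(T^{-p/2}\big).$$

The damping and the ratio $\kappa$ depend on the instance, but not on $T$ or the target accuracy. The algorithm is thus single-timescale in the sense of [SLST]. When $\delta=0$, part (b) and Markov's inequality show that a random iterate from $I_T$ is $\epsilon$-optimal for $J$ with probability $0.99$ after $O(\epsilon^{-2/p})$ samples.

**Theorem 3** (Other preconditioners fail). *Let $h:[0,\infty)\to(0,\infty)$ be continuously differentiable, and suppose $xh(x)$ is not constant on $[x_1,x_2]\subset(0,\infty)$. For every $\epsilon\in(0,1)$ there is a one-state MDP and a one-parameter class that satisfy Assumptions 1–3, with $\delta=0$ and $F(\theta)\in[x_1,x_2]$, for which the following holds. For every small enough $\nu$, all large enough $K$ and $\kappa$, and every initialization,*

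$$J^*\ge1-\epsilon\qquad\text{but}\qquad\limsup_{T\to\infty}\ \operatorname{avg}\mathbb E[V(\theta_t)]\le\epsilon .$$

This covers plain actor-critic, $h=1$, and square-root preconditioning, $h(x)=(x+\lambda)^{-1/2}$. The failure occurs even from the optimal parameter. The theorem also covers each fixed damping, so the dependence of $\lambda_0$ on the instance cannot be removed.

## 5 Proof Sketch

We state the five lemmas on which the proofs rest. Appendix A proves them and the theorems.

Lemmas 1–4 hold for any positive $C^1$ function $h$. A constant $C$ may depend on the instance, the critic and $h$, but not on $c_1,c_2,c_3,K$. Constants in $O(\cdot)$ may depend on everything except time and the test function $U$. We write $\mathbb E_t$ for expectation given the history before sample $t$, and $\tau=K/\log T$.

### 5.1 One Step of the Three Updates

**Lemma 1.** *There is $\bar R>3R_0$, independent of $c_1,c_2,c_3,K$, such that $\|\theta_t\|\le\bar R$ after a deterministic time.*

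Let $\|U\|_3$ be the largest norm of the derivatives of $U$ of orders $0$ to $3$ on this ball. Define

$$X_t=\|\omega_t-\omega_{\theta_t}\|^2+\|F_{t-1}-F(\theta_t)\|_F^2,\qquad M_t=h(F_{t-1}),$$

$$v_t=M_t\big(\mathbb E_{\mu_{\theta_t}}[\psi_{\theta_t}\phi^T]\omega_t-\nu\theta_t\big),\qquad \xi_t=(1+b_t)/\sqrt t .$$

We always have $\xi_t=O(t^{-1/4})$, and $\xi_t=t^{-1/2}$ when the baseline is off.

**Lemma 2.** *There is $\mu_0>0$, independent of $c_1,c_2,c_3,K$, such that for large $t$ and all $U\in C^3$,*

$$\mathbb E_tU(\theta_{t+1})-U(\theta_t)=\beta_t\Big[\nabla U^Tv_t+\tau_t\operatorname{tr}\big(M_tF(\theta_t)M_t\nabla^2U\big)+O(\xi_t\|U\|_3)\Big],\tag{2}$$

$$\mathbb E_tX_{t+1}-X_t\le\beta_t\Big[-\kappa\mu_0X_t+C\sqrt{X_t}\,\|v_t\|+C\tau_t+O(\xi_t)\Big].\tag{3}$$

*Moreover, $|X_{t+1}-X_t|\le C\sqrt{\beta_t\tau_t}+O(t^{-1/2})$.*

### 5.2 Analysis of the Critic and the Fisher Estimator

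Crossing a barrier has probability $e^{-\Theta(1/\tau)}$. A large tracking error must be rarer than that, and a fixed ratio suffices to make it so.

**Lemma 3.** *For all $\eta,L>0$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and all large $T$,*
$$\max_{t\in I_T}\mathbb P(X_t\ge\eta)\le e^{-L/\tau}.$$

### 5.3 Analysis of the Actor

Let $M=h(F(\theta))$ and
$$\mathcal LU=-\nabla U^TM\nabla f+\tau\chi\operatorname{tr}(MFM\nabla^2U).$$
The measure $m_T$ is nearly stationary for this diffusion operator.

**Lemma 4.** *For all $\eta,L>0$ there is $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $K>4L$ and all large $T$, every $U\in C^3$ satisfies*

$$\Big|\int\mathcal LU\,dm_T\Big|\le\int\Big[\eta\big(\|\nabla U\|+\tau\|\nabla^2U\|\big)+B\delta\|M\nabla U\|\Big]dm_T+e^{-L/\tau}\|U\|_3 .$$

### 5.4 Identifying the Global Optimum

In a limit, $m_T$ behaves like $e^{-W/\tau}$ for some function $W$, and we must show that $W-f$ is constant. Exponential test functions give a local bound on the slope of $W$. Test functions supported on one basin express that as much mass leaves the basin as enters it. These two facts determine $W$.

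Write $G=F^{-1}$ and $\|g\|_G^2=g^TGg$. A vector $g$ is a *proximal subgradient* of $W$ at $x$ if $W(y)\ge W(x)+g^T(y-x)-c\|y-x\|^2$ near $x$, for some $c$.

**Lemma 5.** *Let $H>0$, and let $D:\{f<H\}\to\mathbb R$ be lower semicontinuous. Assume:*

*(A) Every proximal subgradient $g$ of $f+D$ at any point $x$ satisfies $\|g\|_{G(x)}\le\|\nabla f(x)\|_{G(x)}$.*

*(B) For every $\ell\le H$ and every component $\mathcal C$ of $\{f<\ell\}$, we have $D\ge\min_{Z\cap\mathcal C}D$ on $\mathcal C$.*

*Then $D$ is constant on each component of $\{f<H\}$.*

## 6 Conclusion

A growing baseline turns the sampling noise of single-timescale NAC into annealing. For analytic classes with bounded score and nonsingular Fisher matrix, this gives best-in-class optimality of the regularized value, up to the critic's error. Among spectral preconditioners, only a multiple of the inverse Fisher matrix can have this property on all instances.

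**Future Work.** Our thresholds for $\lambda$, $\kappa$ and $T$ come from a compactness argument. Explicit bounds under an isoperimetric condition would show when the mechanism is efficient in high dimension. Overparameterized networks violate Assumption 2 and are not covered. We also do not know whether the Fisher lag alone can select the wrong maximum when $\kappa$ is small.

## References

[SLST] Finite sample analysis for single-loop single-timescale natural actor-critic algorithm. Manuscript.

Abdi, Ghezelbash, Cangelosi, Sun (2026). KPG: Kalman policy gradient. arXiv:2612.03626.

Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.

Ahn, Korattikara, Welling (2012). Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*.

Barron, Jensen (1990). Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Comm. PDE* 15.

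Benveniste, Métivier, Priouret (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bhandari, Russo (2024). Global optimality guarantees for policy gradient methods. *Operations Research* 72.

Bierstone, Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.

Büttiker (1987). Transport as a consequence of state-dependent diffusion. *Z. Phys. B* 68.

Chung, Thomas, Machado, Le Roux (2021). Beyond variance reduction: understanding the true impact of baselines on policy optimization. *ICML*.

Clarke, Ledyaev, Stern, Wolenski (1998). *Nonsmooth Analysis and Control Theory*. Springer.

Dembo, Zeitouni (1998). *Large Deviations Techniques and Applications*. Springer.

Gelfand, Mitter (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29.

Hamza, Chen (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.

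Kakade (2001). A natural policy gradient. *NeurIPS*.

Kumar, Dahan, Cohen, Barua, Ramponi, Levy, Mannor (2026). Optimal sample complexity for single time-scale actor-critic with momentum. arXiv:2602.01505.

Kushner (1987). Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects. *SIAM J. Appl. Math.* 47.

Mei, Dai, Xiao, Szepesvári, Schuurmans (2021). Understanding the effect of stochasticity in policy optimization. arXiv:2110.15572.

Mondal, Aggarwal (2024). Improved sample complexity analysis of natural policy gradient algorithm with general parameterization. *AISTATS*.

Olshevsky, Gharesifard (2023). A small gain analysis of single timescale actor critic. *SIAM J. Control Optim.* 61.

Phansalkar, Thathachar (1995). Local and global optimization algorithms for generalized learning automata. *Neural Computation* 7.

Smith, Duckworth, Rezchikov, Le, Sohl-Dickstein (2018). Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597.

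Vlassis, Littman, Barber (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Trans. Comput. Theory* 4.

Wang, Wang, Zhou, Zou (2024). Non-asymptotic analysis for single-loop (natural) actor-critic with compatible function approximation. arXiv:2406.01762.

Xu, Wang, Liang (2020). Improving sample complexity bounds for (natural) actor-critic algorithms. arXiv:2004.12956.

Zhang, Koppel, Zhu, Başar (2020). Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.* 58.

# A Proof of Main Results

## A.1 Properties of the Updates

We always have $0\preceq F_t\preceq B^2I$. On this set $F\mapsto h(F)$ is Lipschitz in the Frobenius norm, and $\underline hI\preceq h(F)\preceq\bar hI$ for some $\underline h,\bar h>0$.

**Proof of Lemma 1.** Let $R_\Omega=\max_\Omega\|\omega\|$ and $R'=\max\{3R_0+1,\ 2\bar hBR_\Omega/(\nu\underline h)\}$. If $\|\theta_t\|\ge R'$, then $b_t=0$, and expanding the square gives
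$$\|\theta_{t+1}\|^2\le(1-\beta_t\nu\underline h+4\beta_t^2\bar h^2\nu^2)\|\theta_t\|^2 .$$
If $\|\theta_t\|\le R'$, the step has length $O(t^{-1/4})$. At each fixed time the iterate is deterministically bounded, and $\sum\beta_t=\infty$. Hence $\bar R=R'+1$ works. The argument also applies when the baseline is switched off. ∎

**Proof of Lemma 2.** Put $\Delta_t=\theta_{t+1}-\theta_t$. Since $h(F_t)=M_t+O(t^{-1/2})$,
$$\Delta_t=\beta_t\big[M_t\big((\phi_t^T\omega_t+b_t)\psi_t-\nu\theta_t\big)+O(\xi_t)\big].$$
Now use $\mathbb E_t\psi_t=0$ and $\beta_tb_t^2=2\tau_t$. We get
$$\mathbb E_t\Delta_t=\beta_t[v_t+O(\xi_t)],\qquad \mathbb E_t\Delta_t\Delta_t^T=\beta_t[2\tau_tM_tF(\theta_t)M_t+O(\xi_t)].$$
Also $\|\Delta_t\|\le C(\sqrt{\beta_t\tau_t}+\beta_t)=O(\xi_t)$, so $\|\Delta_t\|^3=O(\beta_t\xi_t)$. Taylor's theorem gives (2).

Let $A_\theta=\mathbb E[\phi(\gamma\phi'-\phi)^T]$. The law of $(s',a')$ is at most $\mu_\theta/\gamma$, so Cauchy–Schwarz gives
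$$x^TA_\theta x\le-(1-\sqrt\gamma)\,\mathbb E_{\mu_\theta}(\phi^Tx)^2 .$$
On the ball of radius $\bar R$, this is at most $-\frac{\mu_0}2\|x\|^2$ for some $\mu_0\in(0,1]$. In particular $y(\theta)=(\omega_\theta,F(\theta))$ is smooth.

Let $y_t=(\omega_t,F_{t-1})$, and let $k_t=O(t^{-1/2})$ be its increment before projection. Projection does not increase the distance to $y(\theta_{t+1})$. Therefore
$$X_{t+1}\le X_t+2\big\langle y_t-y(\theta_t),\,k_t-y'(\theta_t)\Delta_t\big\rangle+C\|\Delta_t\|^2+2\|k_t\|^2.\tag{4}$$
Here
$$\mathbb E_tk_t=\big(\alpha_tA_{\theta_t}(\omega_t-\omega_{\theta_t}),\ -\zeta_t(F_{t-1}-F(\theta_t))\big).$$
Taking expectations in (4) gives (3). Finally, $|X_{t+1}-X_t|\le C(\|\Delta_t\|+\|k_t\|)$, which is the last claim. ∎

## A.2 Tracking at the Exponential Scale

**Proof of Lemma 3.** Take $\kappa\ge1$, $T$ large and $T/4\le t\le T$. By Lemma 2, the increment of $X_t$ has conditional mean at most $\beta_t(C-\kappa\mu_0X_t)$ and absolute value at most $C\sqrt{\beta_t\tau}$.

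Put $w_t=e^{\sqrt\kappa X_t/\tau}$ and $\iota_t=\kappa\beta_t/\tau$, which tends to zero. Hoeffding's lemma gives a constant $C_1$, independent of $\kappa$, such that
$$\mathbb E_tw_{t+1}\le w_t\exp\big(\iota_t(C_1-\mu_0\sqrt\kappa X_t)\big).$$
If $\mu_0\sqrt\kappa X_t\ge C_1+2$, the exponential factor is at most $1-\iota_t$. Otherwise it is at most $1+2C_1\iota_t$, and $w_t\le e^{C_2/\tau}$ with $C_2=(C_1+2)/\mu_0$. Combining the cases,
$$\mathbb Ew_{t+1}\le(1-\iota_t)\mathbb Ew_t+\iota_t(2C_1+1)e^{C_2/\tau}.$$
At time $\lceil T/4\rceil$, $w_t$ is at most polynomial in $T$. The sum of $\iota_t$ over $[T/4,T/2)$ is $\Omega(\sqrt T)$. Hence $\mathbb Ew_t\le(2C_1+2)e^{C_2/\tau}$ on $I_T$. Markov's inequality proves the lemma once $\sqrt\kappa\,\eta\ge C_2+L+1$. ∎

## A.3 Approximate Stationarity

For any bounded sequence $u_t$, summation by parts gives
$$\operatorname{avg}\ \beta_t^{-1}(u_{t+1}-u_t)=O\big(T^{-1/2}\sup_t|u_t|\big).\tag{5}$$

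**Proof of Lemma 4.** Divide (2) by $\beta_t$, take expectations and apply (5):
$$\operatorname{avg}\mathbb E\big[\nabla U^Tv_t+\tau_t\operatorname{tr}(M_tF(\theta_t)M_t\nabla^2U)\big]=O(T^{-1/4}\|U\|_3).$$
The right side is $o(e^{-L/\tau})\|U\|_3$ because $K>4L$.

By Assumption 3,
$$v_t=M(-\nabla f+e)+e',\qquad \|e\|\le B\delta,\qquad \|e'\|\le C\sqrt{X_t}.$$
Also $\|M_t-M\|\le C\sqrt{X_t}$, and $\tau_t=(1+o(1))\tau\chi(\theta_t)$ uniformly on $I_T$.

Choose $\eta'$ small enough in terms of $\eta$ and $C$. On $\{X_t<\eta'\}$, the bracket then differs from $\mathcal LU$ by at most the integrand in the lemma. On the complement, it differs by at most $C\|U\|_3$. By Lemma 3, the complement has probability at most $e^{-(L+1)/\tau}$ when $\kappa$ is large. ∎

## A.4 The Deterministic Lemma

A component $\mathcal C$ of $\{f<\ell\}$ is bounded, and $f=\ell$ on its boundary. So $\mathcal C\cap\{f\le\ell'\}$ is compact for $\ell'<\ell$, and $Z\cap\mathcal C$ is nonempty. The latter is a union of components of $Z$, so it is compact too.

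We use two facts from Clarke et al. (1998, Chapters 1–2). A finite lower semicontinuous function with locally bounded proximal subgradients is locally Lipschitz. Its Clarke subdifferential is then the convex hull of the limits of proximal subgradients.

**Proof of Lemma 5.** By (A), $f+D$ is locally Lipschitz, and its Clarke subgradients also satisfy $\|g\|_G\le\|\nabla f\|_G$. They vanish on $Z$. Hence $D$ is constant along rectifiable arcs in $Z$, and it takes finitely many values on $Z\cap\{f<H\}$.

Along the flow $\dot x=-G\nabla f$, for almost every time there is a Clarke subgradient $g$ with
$$\tfrac{d}{dt}D=\|\nabla f\|_G^2-g^TG\nabla f\ge0 .$$
A trajectory started in $\mathcal C$ accumulates in $Z\cap\mathcal C$. Together with (B), this gives
$$\min_{Z\cap\mathcal C}D\le D\le\max_{Z\cap\mathcal C}D\quad\text{on }\mathcal C.\tag{6}$$

Let $0=\ell_1<\dots<\ell_k$ be the critical values below $H$, and put $\ell_{k+1}=H$. We prove by induction that $D$ is constant on each component of $\{f<\ell_i\}$. For $i=1$ this set is empty.

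Assume the claim for $i$. Each component of $\{f<\ell_i\}$ meets $Z$. Each point with $f=\ell_i$ is either critical or a limit of points with $f<\ell_i$. Thus the continuous function $D$ takes finitely many values on $\{f\le\ell_i\}$, and it is constant on each connected subset.

Let $\mathcal C$ be a component of $\{f<\ell_{i+1}\}$. For $\ell_i<\ell<\ell_{i+1}$, the gradient flow retracts $\mathcal C$ onto the compact set $\mathcal C\cap\{f\le\ell\}$, which is therefore connected. The nested intersection $\mathcal C\cap\{f\le\ell_i\}$ is connected as well, and it contains $Z\cap\mathcal C$. So $D$ is constant on $Z\cap\mathcal C$. By (6), it is constant on $\mathcal C$. ∎

## A.5 The Gibbs Law

**Proof of Theorem 1.** Suppose the theorem fails for some $\epsilon$. Then for each $n$ there are a critic and parameters such that:

- $\delta_n\le\lambda_n\le1/n$;
- $\kappa$ is large enough for Lemma 4 with $\eta=1/n$ and $L=3$;
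- one of the two claimed bounds fails for arbitrarily large $T$.

Choose such a $T_n$, large enough for Lemma 4 and for Step 1 below, and with $K/\log T_n\to0$. Write $m_n$ for the resulting measure. In this proof $\tau$ denotes $K/\log T_n$.

We will use $|f-\frac\nu2\|\theta\|^2|\le1$ and $\nu R_0^2\ge16$.

**Step 1: mass far from the origin.** Let $\|\theta\|\ge R_0$. Then
$$\|\theta\|_M\ge\frac{\|\theta\|}{2B}\ge\frac{2}{(1-\gamma)\nu}\ge2 .$$
Cauchy–Schwarz and $MFM\preceq M$ give $|\theta^TM\nabla V|\le\|\theta\|_M/(1-\gamma)$. Hence $\theta^TM\nabla f\ge\|\theta\|_M$. For large $n$,
$$\eta\|\theta\|+B\delta\|M\theta\|\le(2B\eta+B\sqrt\lambda)\|\theta\|_M\le\tfrac12\|\theta\|_M .$$

Apply Lemma 4 to a smooth radial $U$ with $\nabla U=\sigma(\|\theta\|)\theta$. Here $\sigma\in[0,1]$ vanishes below $R_0$ and equals one above $2R_0$. We get
$$m_n(\|\theta\|>2R_0)\le C\tau\,m_n(\|\theta\|\ge R_0)+Ce^{-3/\tau}.$$
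The constant does not depend on $T_n$. Taking $T_n$ large gives
$$m_n(\|\theta\|>2R_0)\le m_n(R_0\le\|\theta\|\le2R_0)+e^{-2/\tau}.\tag{7}$$

**Step 2: a rate function.** Pass to a subsequence along which $-\tau\log m_n(\mathcal B)$ converges in $[0,\infty]$ for every rational open ball $\mathcal B$. Let $W(x)\ge0$ be the supremum of these limits over the balls containing $x$. Then $W$ is lower semicontinuous. Covering by small balls, as in Dembo & Zeitouni (1998, Theorem 4.1.11), gives for continuous $q$, compact $S$ and open $O$:

$$\limsup\tau\log\int_Se^{q/\tau}dm_n\le\max_S(q-W),\qquad \liminf\tau\log\int_Oe^{q/\tau}dm_n\ge\sup_O(q-W).\tag{8}$$

By (7), the ball $\{\|\theta\|\le2R_0\}$ eventually has mass at least $1/3$. So $W$ vanishes somewhere in it.

On $\{\|\theta\|\le3R_0\}$ we have $\chi=1$, and both $M$ and $MFM$ tend uniformly to $G$. Put
$$\mathcal L_0U=-\nabla U^TG\nabla f+\tau\operatorname{tr}(G\nabla^2U).$$
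For $U$ supported in this ball, Lemma 4 becomes
$$\Big|\int\mathcal L_0U\,dm_n\Big|\le o(1)\int\big(\|\nabla U\|+\tau\|\nabla^2U\|\big)dm_n+e^{-3/\tau}\|U\|_3 .\tag{9}$$

Fix any $x_0$ with $\|x_0\|\le2R_0$ and $W(x_0)\le1$. Set
$$u=f(x_0)-W(x_0),\qquad H=u+\tfrac52,\qquad D=\min\{W-f,\ \tfrac14-u\}.$$
Since $-1\le u\le2\nu R_0^2+1$, we have $H>0$ and $\{f<H\}\subset\{\|\theta\|<3R_0\}$. We now verify the hypotheses of Lemma 5.

**Step 3: condition (A).** The argument is in the spirit of Barron & Jensen (1990). Let $g$ be a proximal subgradient of $f+D=\min\{W,f+\frac14-u\}$ at a point $x$ with $f(x)<H$.

If $W(x)>f(x)+\frac14-u$, then $g$ is a proximal subgradient of $f$. So $g=\nabla f(x)$ and (A) holds.

Otherwise $g$ is a proximal subgradient of $W$, and $W(x)<11/4$. There are then a quadratic $q$ and a small closed ball $S\subset\{f<H\}$ around $x$ such that $q(x)=W(x)$, $\nabla q(x)=g$, and
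$$q(y)-W(y)\le-\|y-x\|^2,\qquad q(y)\le\tfrac{11}4\qquad\text{for }y\in S.$$
By (8), $N_n=\int_Se^{q/\tau}dm_n$ equals $e^{o(1)/\tau}$, and the probability measures $N_n^{-1}\mathbf 1_Se^{q/\tau}m_n$ converge weakly to the point mass at $x$.

Take $U=\tau\sigma e^{q/\tau}$, where $\sigma$ is a smooth cutoff supported in $S$ with $\sigma(x)=1$. On $S$,
$$\mathcal L_0U=e^{q/\tau}\big[\sigma\,\nabla q^TG(\nabla q-\nabla f)+O(\tau)\big],\qquad \|\nabla U\|+\tau\|\nabla^2U\|=O(e^{q/\tau}).$$
The last term of (9) is $e^{-(1/4-o(1))/\tau}$ at most. Divide (9) by $N_n$ and let $n\to\infty$. This gives $\|g\|_G^2=g^TG\nabla f(x)$, and (A) follows by Cauchy–Schwarz.

**Step 4: condition (B).** Let $\mathcal C$ be a component of $\{f<\ell\}$ with $\ell\le H$. Suppose some $x\in\mathcal C$ has $D(x)<\min_{Z\cap\mathcal C}D$. Then $D(x)=W(x)-f(x)$. For some $a\in(0,1)$ close to one,
$$af(x)-W(x)>\max\Big\{u-\tfrac14,\ \max_{Z\cap\mathcal C}(af-W)\Big\}.\tag{10}$$

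Choose a smooth nonincreasing $\sigma$ that equals one near $(-\infty,f(x)]$ and vanishes on $[\ell',\infty)$, for some $\ell'<\ell$. Define the smooth function
$$U(\theta)=-\mathbf 1_{\mathcal C}(\theta)\int_{f(\theta)}^\infty\sigma(w)e^{aw/\tau}\,dw .$$
On $\mathcal C$, with $\sigma$ and $\sigma'$ evaluated at $f$,
$$-\mathcal L_0U=e^{af/\tau}\Big[(1-a)\sigma\|\nabla f\|_G^2+\tau|\sigma'|\,\|\nabla f\|_G^2+O(\tau\sigma)\Big],$$
$$\|\nabla U\|+\tau\|\nabla^2U\|=O\Big(e^{af/\tau}\big(\sigma+\tau|\sigma'|\,\|\nabla f\|_G^2\big)\Big).$$
In (9), the error involving $\sigma'$ is absorbed by the corresponding term of $-\mathcal L_0U$. Writing $\tilde m_n=\mathbf 1_{\mathcal C}\,\sigma e^{af/\tau}m_n$, we obtain
$$(1-a)\int\|\nabla f\|_G^2\,d\tilde m_n\le o(1)\,\tilde m_n(\mathcal C)+e^{(H-3+o(1))/\tau}.$$

Here $H-3=u-\frac12$. By (8) and (10), the last term is $o(\tilde m_n(\mathcal C))$. So after normalization, $\tilde m_n$ gives mass tending to one to every neighborhood of $Z\cap\mathcal C$.

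On the other hand, $af-W$ is upper semicontinuous. By (10), its maximum over a small compact neighborhood of $Z\cap\mathcal C$ is below $af(x)-W(x)$. By (8), that neighborhood has normalized mass tending to zero. This contradiction proves (B).

**Step 5: conclusion.** We have $f(x_0)\le u+1$. Let $y$ be any point with $f(y)\le u+1$. Since $V\in[0,1]$ and the penalty is convex, $f\le u+2<H$ on the segment from $x_0$ to $y$. Lemma 5 gives $D(y)=D(x_0)=-u$, that is,
$$W(y)=f(y)-u .$$

Take $y$ to be a global maximizer of $J$, which is allowed since $u+1\ge0$. As $W(y)\ge0$, we get $u\le0$. The point $x_0$ was arbitrary, so
$$W\ge\min\{f,1\}\quad\text{on }\{\|\theta\|\le2R_0\}.$$
Now take $x_0$ with $W(x_0)=0$. Then $u=0$, and $W=f$ on $\{f\le1\}$.

Since $f\ge7$ on $\{\|\theta\|\ge R_0\}$, (7) and (8) give
$$\limsup\tau\log m_n(f\ge\ell)\le-\ell\qquad\text{for }\ell\in[0,1].$$
They also give $\liminf\tau\log m_n(O)\ge-f(x)$ whenever $f(x)\le1$ and $O$ is a neighborhood of $x$. Pass to a subsequence along which the offending levels or centers converge. Since $e^{1/\tau}=T^{1/K}$, these bounds contradict the assumed failure. ∎

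## A.6 Global Optimality

**Proof of Theorem 2.** We have $v_t=M_t(-\nabla f+e_t)$ with $\|e_t\|\le B(\sqrt{X_t}+\delta)$, and $I/(2B^2)\preceq M_t\preceq I/\lambda$. Young's inequality gives

$$\nabla f^Tv_t\le-\frac{\|\nabla f\|^2}{4B^2}+\frac{B^2(X_t+\delta^2)}{\lambda},\qquad C\sqrt{X_t}\|v_t\|\le\frac{\|\nabla f\|^2}{8B^2}+\delta^2+C'X_t .$$

Let $Y_t=f(\theta_t)+X_t$. Add (3) to (2) with $U=f$. For large $\kappa$,

$$\mathbb E_tY_{t+1}-Y_t\le\beta_t\Big[-\frac{\|\nabla f(\theta_t)\|^2}{8B^2}-X_t+\frac{2B^2\delta^2}{\lambda}+O(\tau_t+\xi_t)\Big].\tag{11}$$

By (5), $\operatorname{avg}\mathbb E\|\nabla f\|^2\le16B^4\delta^2/\lambda+O(j_T)$. Here $j_T=1/\log T$ in part (a), and $j_T=T^{-1/2}$ in part (b). By (1) and Jensen's inequality,

$$\operatorname{avg}\mathbb E\big[f(\theta_t)\mathbf 1\{f(\theta_t)\le\Gamma\}\big]\le\varepsilon_{\rm c}+O(j_T^p).\tag{12}$$

*Part (a).* Apply Theorem 1 with $\epsilon=\Gamma/12$. It shows that $m_T(f>\Gamma)$ is polynomially small, and $f$ is bounded on the ball of Lemma 1. Together with (12), this proves (a).

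*Part (b).* The point $\theta_{t_*}$ has the law $m_{T/2}$ of the run that is never switched off. Theorem 1 with $\ell=\Gamma/4$ and Lemma 3 give
$$\mathbb P(Y_{t_*}\ge\Gamma/2)=O(T^{-\Gamma/(6K)}).$$

If $Y_t\in[\Gamma/2,\Gamma]$, then $X_t\ge\Gamma/4$ or $f(\theta_t)\in[\Gamma/4,\Gamma]$. In either case
$$\|\nabla f\|^2/(8B^2)+X_t\ge c_0,$$
where $c_0>0$ depends only on $f$, $B$ and $\Gamma$. Decrease $\lambda_0$ so that $2B^2\lambda_0\le c_0/4$, and recall that $\delta^2/\lambda\le\lambda_0$. For large $T$ and $t_*\le t<T$, the drift (11) in this range is then at most $-c_0\beta_T/2$. All increments of $Y_t$ after $t_*$ are $O(T^{-1/2})$.

Suppose $Y_{t_*}<\Gamma/2$ and $Y_t$ later exceeds $\Gamma$. Then $Y_t$ rises by at least $\Gamma/3$ over some $n$ consecutive steps, each starting in $[\Gamma/2,\Gamma]$. Over those steps its martingale part rises by at least $\Gamma/3+nc_0\beta_T/2$. For a fixed interval, Azuma's inequality bounds the probability of such a rise by
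$$\exp\Big(-\Omega\big(T(\Gamma/3+nc_0\beta_T/2)^2/n\big)\Big)\le e^{-\Omega(\sqrt T)}.$$
There are at most $T^2$ intervals. So $\mathcal E=\{f(\theta_t)\le\Gamma\text{ for all }t\in I_T\}$ has the stated probability, and (12) proves (b). ∎

## A.7 Other Preconditioners

The construction is a ratchet driven by a periodic temperature, as in Büttiker (1987). The effective temperature is proportional to $\vartheta(F)$, where $\vartheta(x)=xh(x)$.

**Proof of Theorem 3.**

*The instance.* Choose $x_\pm\in(x_1,x_2)$ with $\vartheta(x_-)<\vartheta(x_+)$. Let $S$ be the logistic function, and put $I(\theta)=x_-+(x_+-x_-)S(k\cos\theta)$. As $k\to\infty$,
$$-\int_0^{2\pi}\frac{\cos w}{\vartheta(I(w))}\,dw\ \longrightarrow\ \frac2{\vartheta(x_-)}-\frac2{\vartheta(x_+)}>0 .$$
Fix $k$ for which the integral is positive.

An action is a pair $(a_1,a_2)\in\{0,1\}\times\{0,1,2\}$ with independent coordinates. The reward is $a_1$. For a small $\sigma\le\epsilon/4$, set
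$$\mathbb P(a_1=1)=V(\theta)=\tfrac\epsilon2+(1-\epsilon)S(\sigma\theta)+\sigma\sin\theta .$$
Let $\mathbb P(a_2=j)=\frac13+\frac16\cos(u+2\pi j/3)$. Its Fisher information $I_0(u)$ in the variable $u$ is positive, periodic and analytic. Let $u=u(\theta)$ solve $u'=\sqrt{I(\theta)/I_0(u)}$.

The class is analytic and has bounded score. Its Fisher information is
$$F=I+\frac{V'^2}{V(1-V)}=I+O(\sigma^2),$$
which lies in $[x_1,x_2]$ for small $\sigma$. We use a tabular critic. For small $\nu$ we have $J^*\ge1-\epsilon$. Also $V\le\epsilon$ on some half-line $(-\infty,z_1]$.

*The effective potential.* For small $\sigma$, the integral of $-\sigma\cos w/\vartheta(F(w))$ over each period exceeds a fixed positive number. The logistic part of $V$ has bounded variation. Hence $-\int_0^\theta V'/\vartheta(F)$ tends to $\pm\infty$ as $\theta\to\pm\infty$. Define
$$W_0(\theta)=\int_0^\theta\frac{f'(w)}{\vartheta(F(w))}\,dw .$$
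Weight decay contributes a nonnegative term to $W_0$ that tends to zero pointwise with $\nu$. So there is $z<z_1$ such that, for all small $\nu$,
$$|z|<R_0\qquad\text{and}\qquad W_0(z)<\min_{\theta\ge z_1}W_0(\theta).$$

Put $q=W_0-W_0(z)-c(\theta-z)^2$. Choose $c>0$ so small that $q\ge2q_0>0$ on $[z_1,\bar R]$, for some $q_0$. Choose $\varsigma>0$ such that $q\le q_0$ when $|\theta-z|\le\varsigma$.

*Concentration.* Take $U$ with $U(0)=0$ and $U'=(\theta-z)e^{q/\tau}$. Since $M^2FW_0'=Mf'$,
$$-\mathcal LU=e^{q/\tau}\Big[(1-\chi)Mf'\cdot(\theta-z)+2c\chi M^2F\cdot(\theta-z)^2+O(\tau)\Big].$$
For $|\theta|\ge3R_0$, both $f'$ and $\theta-z$ have the sign of $\theta$. So on $[-\bar R,\bar R]$ the bracket is at least $c'(\theta-z)^2-O(\tau)$, for some $c'>0$.

Apply Lemma 4 with $L=2+\max_{|\theta|\le\bar R}q$ and $K>4L$. Writing $N=\int e^{q/\tau}dm_T$, we get
$$\int(\theta-z)^2e^{q/\tau}dm_T\le C(\eta+\tau)N+o(1).$$
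Choose $\eta$ with $C\eta\le\varsigma^2/4$. Splitting $N$ at $|\theta-z|=\varsigma$ gives $N\le e^{q_0/\tau}+N/2+1$ for large $T$. Hence
$$m_T(\theta\ge z_1)\le Ne^{-2q_0/\tau}\le4e^{-q_0/\tau}\to0 .$$
Since $V\le\epsilon$ to the left of $z_1$, the theorem follows. ∎

# B Analysis for Markovian Samples

**Theorem 4.** *Theorems 1 and 2 remain true under the following sampling rule. Draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, and draw $s_t',a_t'$ as before. With probability $\gamma$ set $s_{t+1}=s_t'$, and otherwise draw $s_{t+1}\sim\rho$.*

*Proof.* Let $\mathbb E_t$ condition on $s_t$ as well. We still have $\mathbb E_t\psi_t=0$, so the large term $b_t\psi_t$ has no Markovian bias. We correct the other terms by the Poisson equation method (Benveniste et al., 1990).

Put $z_t=(\theta_t,\omega_t,F_{t-1},\tau_t)$. In the Taylor expansion leading to (2), and in (4), the main terms now have conditional mean $\beta_tu(z_t,s_t)$. The remainders are unchanged. The function $u$ is bounded and Lipschitz in $z$, with norm $\|u\|=O(\|U\|_3)$ in the first case and $O(1)$ in the second. Its average $\bar u(z)$ under the state marginal of $\mu_\theta$ is the expression computed in Appendix A.1.

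Let $P_\theta$ be the state kernel of $\pi_\theta$, and define $\hat u(z,\cdot)=(I-\gamma P_\theta)^{-1}u(z,\cdot)$. Since $(1-\gamma)\rho^T\hat u=\bar u$,
$$\mathbb E_t\hat u(z_t,s_{t+1})-\hat u(z_t,s_t)=\bar u(z_t)-u(z_t,s_t).$$
Moreover, $\|z_{t+1}-z_t\|=O(\xi_t)$ and $\beta_t-\beta_{t+1}=O(\beta_t/t)$. Thus the corrector $\Lambda_t=\beta_t\hat u(z_t,s_t)$ satisfies
$$\mathbb E_t\Lambda_{t+1}-\Lambda_t=\beta_t\big[\bar u(z_t)-u(z_t,s_t)+O(\xi_t\|u\|)\big],\qquad |\Lambda_t|=O(t^{-1/2}\|u\|).$$
The one exception is the step at which the baseline is switched off, and no estimate is applied across that step.

Hence Lemma 2 holds after adding correctors to $U(\theta_t)$ and $X_t$ on its left sides. That lemma is used in three ways.

1. In the summations (5), the correctors do not change the order of the bound.
2. In Lemma 3, the corrected $X_t$ satisfies the same drift and increment bounds, and it differs from $X_t$ by $o(\tau)$.
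3. In the crossing argument of Appendix A.6, the corrected $Y_t$ still has increments $O(T^{-1/2})$ and still rises by at least $\Gamma/3$.

Lemma 1 and the remaining arguments do not depend on the sampling rule. ∎
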